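# HUBER'S MINIMAX THEOREM FOR NONPARAMETRIC REGRESSION WITH COVARIATE-DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

## Summary

The exact asymptotic minimax $L^2$ risk of nonparametric regression is identified when the standardized error law varies arbitrarily with the covariate inside a convex set of symmetric distributions. It is the minimax risk of the Gaussian white noise model at the least Fisher information of that set, which is assumed positive and finite. The function class may be any convex set, compact in the uniform norm, whose Gaussian minimax risk is eventually at least halved each time the precision is multiplied by a fixed factor. The design density and the scale are continuous and positive, and the lower bound requires a regular least informative law. One estimate attains the bound without knowing the design, the scale or the set of error laws. If the halving condition is dropped, the result fails for the contaminated normal model.

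## 1. Introduction

Consider $n$ independent copies $(X_i,Y_i)$ of a pair satisfying

$$Y=g(X)+s(X)\,e, \tag{1.1}$$

where the law $F_x$ of $e$ given $X=x$ is symmetric about zero and need not have any moment.

Boente and Fraiman (1989) estimated $g$ by local M-estimates with kernel or nearest neighbor weights. For Lipschitz $g$ and $F_x\equiv F$, Boente and Fraiman (1990) found the limit laws of these estimates. Passing from a linear smoother to its robust version leaves the bias unchanged, and replaces the error variance by $s^2(x)\int\psi^2dF/(\int\psi'dF)^2$. In the location problem, Huber (1964) showed that the minimax value of this quotient over a convex set $\mathcal F$ is $1/I(\mathcal F)$, the reciprocal of the least Fisher information.

Together these facts suggest a principle about *all* estimates: robust regression should be exactly as hard as Gaussian regression with variance $s^2(x)/I(\mathcal F)$. Limit laws of local smoothers cannot establish it. For Lipschitz functions, for instance, no estimate with the best $L^2$ constant is explicitly known even under normal errors.

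Within local methods, the choice of $\psi$ was studied by Linton and Xiao (2007) and by Chichignoud and Lederer (2014). Young, Shah and Samworth (2026) adapt to a covariate-dependent error law and come within constant factors of minimax lower bounds. Exact constants for ellipsoids go back to Pinsker (1980), and were extended to nonnormal models by Golubev and Nussbaum (1990) and Efromovich (1996). They rest on the optimality of linear shrinkage over ellipsoids. For star-shaped classes and a different contamination model, Li and Neykov (2026) obtain robust minimax rates up to constant factors.

Asymptotic equivalence offers another approach. Grama and Nussbaum (2002) treat a known error density. Cai and Zhou (2009) treat unknown i.i.d. symmetric errors, for Hölder exponent above $3/4$, and arrive at the variance of the median. Equivalence theorems in dimension $d$ require smoothness above $d/2$ (Brown and Zhang (1998), Reiss (2008)), which excludes Lipschitz functions of two or more variables.

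We prove the principle, with the exact constant, for every convex and uniformly compact class that satisfies a mild condition on the decay of its Gaussian risk. The precise assumptions are H1 to H5 below. The map $x\mapsto F_x$ is only measurable, so the contamination may change at every point. We also show that the decay condition cannot be removed, and that the dependence of $F_x$ on $x$ is the reason.

The obstacle is that a score $\psi$ multiplies the signal at $x$ by the unknown gain $\int\psi'dF_x$, which may oscillate too fast to be estimated. We do not estimate it. We learn weights, and an amount of artificial noise, that correct the gain and the variance on average against all the squared differences of a finite set of candidate functions. The correction can be checked from the data, which gives adaptation. The corrected scores can then be used as if they were Gaussian observations.

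Several tools are borrowed. The learning step follows Blackwell's (1956) approachability and its use for multicalibration (Hébert-Johnson et al. (2018), Gupta et al. (2022)). Reweighting against an adversary who adds information appears in Cheng and Ge (2018). Lindeberg replacement in log-partition functions is used by Korada and Montanari (2011) and Krzakala, Xu and Zdeborová (2016). The link between information increments and quadratic risk is due to Guo, Shamai and Verdú (2005) and Verdú (2010). The comparison of channels one observation at a time goes back to Körner and Marton (1977), and we average successive Bayes estimates as in Yang and Barron (1999).

Section 2 states the results, Section 3 constructs the estimate, and Section 4 contains the proofs.

## 2. Exact minimax risk

Let $\mathcal X$ be a compact metric space with a known Borel probability $\nu$, such as Lebesgue measure on $[0,1]^d$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$. For a continuous $\kappa\ge0$, put $\langle u,u'\rangle_\kappa=\int uu'\kappa\,d\nu$ and $\|u\|_\kappa^2=\langle u,u\rangle_\kappa$.

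An observation of $g$ in *white noise with precision* $\kappa$ is the process $u\mapsto\langle g,u\rangle_\kappa+B(\sqrt\kappa\,u)$, where $B$ is the isonormal Gaussian process on $L^2(\nu)$. For a class $G$, the minimax risk of this model is

$$R(\kappa)=\inf_{\hat g}\sup_{g\in G}E\|\hat g-g\|^2 .$$

Numbers are identified with constant functions.

The Fisher information of a symmetric subprobability $F$ is $I(F)=\sup_\psi\int(2\psi'-\psi^2)dF$, where $\psi$ runs over the odd smooth functions with compact support. This agrees with the usual definition (Huber (1981), Chapter 4). The assumptions are as follows.

**H1.** $G$ is a convex compact subset of $L^\infty(\nu)$ with more than one element.

**H2.** There is $K>1$ such that $R(Kt)\le R(t)/2$ for all large numbers $t$.

**H3.** $X$ has a density $f$ with respect to $\nu$, and $f$ and $s$ are continuous and positive.

**H4.** $x\mapsto F_x$ is a Markov kernel with values in a convex set $\mathcal F$ of symmetric distributions. The minimum $I(\mathcal F)$ of the Fisher information over the vague closure of $\mathcal F$ satisfies $0<I(\mathcal F)<\infty$.

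**H5.** Some $F^*\in\mathcal F$ satisfies $\mathrm{KL}(F^*(\cdot-\theta)\,\|\,F^*)\le(I(\mathcal F)+o(1))\,\theta^2/2$ as $\theta\to0$, where KL is the Kullback–Leibler divergence.

**Remark 2.1.** H2 holds whenever $R(t)\asymp t^{-\alpha}(\log t)^\gamma$ with $\alpha>0$. Thus H1 and H2 cover Hölder balls of every positive smoothness in every dimension, and Besov balls $B^\beta_{pq}$ with $p,q\ge1$ and $\beta>d/p$. They also cover a compact interval of constants, which is the location problem.

H5 holds if the minimum in H4 is attained in $\mathcal F$ by a positive density with Lipschitz logarithmic derivative. This is the case for the gross error model

$$\mathcal F_\varepsilon=\{(1-\varepsilon)\Phi+\varepsilon H:\ H\text{ symmetric}\},\qquad0<\varepsilon<1 ,$$

where $\Phi$ is the standard normal law (Huber (1981), Chapter 4).

**Remark 2.2.** Independent white noise observations with precisions $\kappa$ and $\kappa'$ are equivalent, by sufficiency, to one with precision $\kappa+\kappa'$. Also, under H1, $G$ contains $g_0+\lambda^{-1/2}(G-g_0)$ for $g_0\in G$ and $\lambda\ge1$. Therefore

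$$R(\kappa')\le R(\kappa)\ \text{ if }\kappa'\ge\kappa,\qquad R(\lambda\kappa)\ge R(\kappa)/\lambda\ \text{ if }\lambda\ge1 . \tag{2.1}$$

The vague closure of $\mathcal F$ is convex and compact. The integral $\int(2\psi'-\psi^2)dF$ is concave in $\psi$, and affine and continuous in $F$. The minimax theorem then gives

$$I(\mathcal F)=\sup_\psi\inf_{F\in\mathcal F}\int(2\psi'-\psi^2)\,dF. \tag{2.2}$$

Define

$$\iota(x)=\frac{f(x)\,I(\mathcal F)}{s^2(x)},\qquad\mathcal R_n(\hat g)=\sup_{g\in G}\ \sup_{(F_x)\subset\mathcal F}E\|\hat g-g\|^2,\qquad\mathcal R_n=\inf_{\hat g}\mathcal R_n(\hat g).$$

The infimum is over all estimates based on $n$ observations from (1.1). They may depend on $f$, $s$ and $\mathcal F$.

**Theorem 2.1.** *Under H1 and H2 there are estimates $\hat g_n$, depending only on the sample, $G$ and $\nu$, such that for every $f$, $s$ and $\mathcal F$ satisfying H3 and H4,*

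$$\mathcal R_n(\hat g_n)\le(1+o(1))\,R(n\iota).$$

**Theorem 2.2.** *Under H1 and H3 to H5, the minimax risk over $G$ in the model with known $f$, $s$ and $F_x\equiv F^*$ is at least $(1-o(1))R(n\iota)$. Consequently, under H1 to H5,*

$$\mathcal R_n\sim\mathcal R_n(\hat g_n)\sim R\big(nfI(\mathcal F)/s^2\big). \tag{2.3}$$

The same sequence $\hat g_n$ thus satisfies (2.3) for all contamination levels at once. Taking $\mathcal F=\{F\}$, it is also efficient at each single law that satisfies H4 and H5.

For $\beta>0$ let $l=\lceil\beta\rceil-1$ and

$$[g]_\beta=\max_{|\alpha|=l}\ \sup_{x\ne y}\frac{|D^\alpha g(x)-D^\alpha g(y)|}{|x-y|^{\beta-l}} .$$

**Corollary 2.1.** *Let $\nu$ be Lebesgue measure on $[0,1]^d$, let $f=1$, and let $s$ be constant. Let $G=\{g:[g]_\beta\le1,\ \|g\|_\infty\le M\}$, with $M$ large enough in terms of $\beta$ and $d$. There is a constant $0<C(\beta,d)<\infty$ such that, for every $\mathcal F$ satisfying H4 and H5,*

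$$\mathcal R_n\sim C(\beta,d)\left(\frac{s^2}{n\,I(\mathcal F)}\right)^{2\beta/(2\beta+d)}.$$

For Lipschitz functions, the exact price of robustness relative to standard normal errors is therefore the factor $I(\mathcal F)^{-2/(d+2)}$, in every dimension.

The next result shows that (2.3) is not a formal consequence of the location theory.

**Theorem 2.3.** *Let $\nu$ be Lebesgue measure on $[0,1]$, $f=s=1$ and $\mathcal F=\mathcal F_\varepsilon$. There is a class $G$ satisfying H1, with $R(t)\sim(\log\log t)^{-2}$, for which the following hold.*

*a) If $F_x$ is an unknown member of $\mathcal F_\varepsilon$ that does not depend on $x$, the minimax risk is $(1+o(1))R(n\iota)$.*

*b) If $F_x$ may depend on $x$, then*

$$\liminf_{n\to\infty}\frac{\mathcal R_n}{R(n\iota)}\ge\frac{(2-\varepsilon)^2}{4(1-\varepsilon)}>1 .$$

**Remark 2.3.** The estimate $\hat g_n$ uses large finite nets of $G$ and solves Gaussian minimax problems on them. We make no claim of computational efficiency or of adaptation to an unknown $G$, and we do not evaluate $C(\beta,d)$.

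## 3. Construction of the estimates

In this section H1 to H4 are in force. Fix an integer $k\ge4$, which will later grow slowly with $n$. For $n\ge k$ put

$$r^2=R(n),\qquad\delta=r^2/k^3,\qquad m=\lfloor n/k\rfloor,\qquad N=n-3m .$$

Then $m\ge n/(2k)$. By H2 and (2.1), $r\to0$ and $nr^2\ge R(1)>0$. Split the sample into four blocks, of sizes $m$, $m$, $N$ and $m$.

By compactness,

$$\omega(\rho)=\sup\{\|h-h'\|_\infty:\ h,h'\in G,\ \|h-h'\|\le\rho\}\to0\quad\text{as }\rho\to0 .$$

A set is called *$\rho$-separated* if its mutual $L^2(\nu)$ distances exceed $\rho$.

**Lemma 3.1.** *If $A\subset G$ is $4\sqrt{R(t)}$-separated and lies in an $L^2(\nu)$ ball of radius $\rho$, then $\log|A|\le t\rho^2+1$.*

### A preliminary M-estimate.

Let $A_0$ be a maximal $4\sqrt{R(n/k^2)}$-separated subset of $G$, and let $\chi(y)=\int_0^y\arctan t\,dt$. Let $\tilde g$ minimize $\sum\chi(Y_i-h(X_i))$ over $h\in A_0$, the sum running over the first block.

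**Lemma 3.2.** *There is $k_0=k_0(G,f,s,\mathcal F)$ such that, for $n\ge k\ge k_0$ and all $g$ and $(F_x)$,*

$$E\big[\|\tilde g-g\|^2\,1\{\|\tilde g-g\|>k^2r\}\big]\le r^2/k .$$

Let $A$ be a maximal $(r/k^7)$-separated subset of $\{h\in G:\|h-\tilde g\|\le k^2r\}$ that contains $\tilde g$. Put

$$U=\{h-h':h,h'\in A\},\qquad\eta=\omega(2k^2r).$$

For fixed $k$, $\eta\to0$. Throughout, $C_k$, $O_k(\cdot)$ and the phrase "$n$ large" depend only on $k$, $G$ and $\nu$. For $n$ large,

$$\|u\|\le2k^2r,\quad\|u\|_\infty\le\eta\quad(u\in U),\qquad\log|U|\le C_k\,nr^2 . \tag{3.1}$$

The last bound follows from H2 and Lemma 3.1 with $t=K^jn$, where $2^j\ge16k^{14}$.

### Calibration of the scores.

Let $\mathcal O$ be the separable Banach space of odd $C^2$ functions that vanish at infinity together with their first two derivatives. Fix a sequence $(\Psi_j,J_j)$ that is dense in $C(\mathcal X;\mathcal O)\times C(\mathcal X;(0,\infty))$. Primes on $\Psi(x,t)$ denote derivatives in $t$.

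The *candidates* are the pairs $(\Psi_j,J_j)$ and $(\Psi_j,1/k)$, for those $j\le k$ with

$$|\Psi_j|,\ |\Psi_j'|,\ |\Psi_j''|\le k,\qquad1/k\le J_j\le k .$$

A candidate $(\Psi,J)$ proposes a score $\Psi$ and a precision $J$ that it should deliver. Its unknown gain and variance are

$$a(x)=f(x)\int\Psi'(x,s(x)e)\,dF_x(e),\qquad v(x)=f(x)\int\Psi^2(x,s(x)e)\,dF_x(e).$$

We call the candidate *feasible* if $2a-v\ge J$ on $\mathcal X$.

For real $p$ and $q$, define

$$w(p,q)=\begin{cases}0,&p\ge0,\\ -p/(2q),&-4q<p<0,\\ 2,&\text{otherwise.}\end{cases}$$

This weight lies in $[0,2]$. The next inequality is the basis of the construction, because $w$ and $\tau$ in it do not depend on $a$, $v$ or $f$.

**Lemma 3.3.** *Let $J>0$, $0\le v\le2a-J$ and $f\ge1/k$ be numbers. For all real $p,q$, with $w=w(p,q)$ and $\tau=kJ\,1\{q<0\}$,*

$$p\,(wa-J)+q\,(w^2v+\tau f-J)\le0 .$$

For each candidate we run through the second block, whose observations we number $1,\dots,m$. Start from $S^1_0(u)=S^2_0(u)=0$ for $u\in U$. At step $i$ define the functions

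$$p_i=\sum_{u\in U}\sinh\big(S^1_{i-1}(u)/\eta\big)\,u^2,\qquad q_i=\sum_{u\in U}\sinh\big(S^2_{i-1}(u)/\eta\big)\,u^2,$$

$$w_i=w(p_i,q_i),\qquad\tau_i=kJ\,1\{q_i<0\}.$$

With $\tilde e_i=Y_i-\tilde g(X_i)$, set $S_i^b=S^b_{i-1}+\xi_i^b$ for $b=1,2$, where

$$\xi^1_i(u)=w_i(X_i)\,\Psi'(X_i,\tilde e_i)\,u^2(X_i)-\|u\|_J^2,$$

$$\xi^2_i(u)=\big[w_i^2(X_i)\,\Psi^2(X_i,\tilde e_i)+\tau_i(X_i)\big]u^2(X_i)-\|u\|_J^2 .$$

The candidate is *accepted* if $|S_m^b(u)|\le m\delta$ for all $u$ and $b$. Acceptance depends only on the data.

Let $\bar w$, $\overline{w^2}$ and $\bar\tau$ be the averages of $w_i$, $w_i^2$ and $\tau_i$ over $i\le m$. The candidate is *calibrated* if, for all $u\in U$,

$$\Big|\int(\bar w\,a-J)\,u^2d\nu\Big|\le3\delta,\qquad\Big|\int\big(\overline{w^2}\,v+\bar\tau f-J\big)u^2d\nu\Big|\le3\delta . \tag{3.2}$$

**Lemma 3.4.** *Suppose that $1/k\le f\le k$, and condition on a first block for which $\|\tilde g-g\|\le k^2r$. For $n$ large, with probability at least $1-1/(4k^5)$, every feasible candidate is accepted and every accepted candidate is calibrated.*

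### The final estimate.

If no candidate with precision $1/k$ is accepted, put $\hat g_{n,k}=\tilde g$. Otherwise, assign one such candidate to the fourth block. To the third block assign an accepted candidate whose precision $\hat J$ minimizes $R(nJ)$.

For each observation $(X,Y)$ of these two blocks, draw independently an index $L$ uniform on $\{1,\dots,m\}$ and a fair sign $\zeta$. Using the candidate $(\Psi,J)$ assigned to its block, define

$$Z=w_L(X)\,\Psi(X,Y-\tilde g(X))+\sqrt{\tau_L(X)}\,\zeta,$$

$$\ell(h)=Z\,(h-\tilde g)(X)-\tfrac12\|h-\tilde g\|_J^2 .$$

This gives functions $\ell_1,\dots,\ell_{N+m}$, listed with the third block first. For a probability $\pi$ on $A$, let

$$g_{\pi,i}=\frac{\sum_h\pi(h)\,e^{\ell_1(h)+\dots+\ell_i(h)}\,h}{\sum_h\pi(h)\,e^{\ell_1(h)+\dots+\ell_i(h)}},\qquad g_\pi=\frac1m\sum_{i=N}^{N+m-1}g_{\pi,i}.$$

Let $g^\circ_{\pi,i}$ be the posterior mean for the prior $\pi$ in white noise with precision $N\hat J+(i-N)/k$. Its averaged risk function is

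$$b_\pi(h)=\frac1m\sum_{i=N}^{N+m-1}E_h\|g^\circ_{\pi,i}-h\|^2,\qquad h\in A .$$

**Lemma 3.5.** *There are finitely many priors $\pi_j$ on $A$ and convex weights $\alpha_j$ such that $\sum_j\alpha_jb_{\pi_j}(h)\le R(N\hat J)+r^2/k$ for all $h\in A$.*

We define $\hat g_{n,k}=\sum_j\alpha_jg_{\pi_j}$. The pair $(A,\hat J)$ takes finitely many values, so all these choices are measurable. The auxiliary randomization can be averaged out without increasing the risk.

**Lemma 3.6.** *Suppose that $1/k\le f\le k$. Condition on the first two blocks, and suppose that $\|\tilde g-g\|\le k^2r$ and that both assigned candidates are calibrated. Let $\bar g\in A$ satisfy $\|g-\bar g\|\le r/k^7$. Then, for $n$ large and every $\pi$,*

$$E\|g_\pi-\bar g\|^2\le b_\pi(\bar g)+160\,r^2/k .$$

## 4. Proofs

**Proof of Lemma 3.1.** In white noise with precision $t$, choose the point of $A$ nearest to an almost minimax estimate. By Markov's inequality, the probability of error is at most $1/4$, up to an arbitrarily small term. Under the uniform prior on $A$, the mutual information is at most $t\rho^2/2$. Fano's inequality gives $\frac34\log|A|\le t\rho^2/2+\log2$. ∎

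**Proof of Lemma 3.2.** Here constants may depend on $G$, $f$, $s$ and $\mathcal F$, but not on $k$ or $n$.

Some bounded interval has probability bounded away from zero over $\mathcal F$. Otherwise the zero measure would lie in the vague closure, and $I(\mathcal F)$ would vanish. Consider the function

$$t\mapsto\int[\chi(s(x)e+t)-\chi(s(x)e)]\,dF_x(e).$$

It vanishes at $0$, and by symmetry so does its derivative. For $|t|$ at most the uniform diameter of $G$, its second derivative lies between a positive constant and $1$. Hence, for $h\in G$,

$$c\|h-g\|^2\le E[\chi(Y-h(X))-\chi(Y-g(X))]\le C\|h-g\|^2 .$$

By (2.1), some $h_0\in A_0$ satisfies $\|h_0-g\|\le4kr$. Let $\|h-g\|>k^2r$ with $k$ large. The variable $\chi(Y-h(X))-\chi(Y-h_0(X))$ is bounded by a constant, has mean at least $c\|h-g\|^2/2$, and has second moment at most $C'\|h-g\|^2$. Bernstein's inequality gives

$$P(\tilde g=h)\le\exp(-c_1m\|h-g\|^2).$$

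By Lemma 3.1, for $\rho\ge k^2r$ and $k$ large,

$$P(\rho<\|\tilde g-g\|\le2\rho)\le\exp\Big(1+\frac{4n\rho^2}{k^2}-c_1m\rho^2\Big)\le\exp\Big(1-\frac{c_1n\rho^2}{4k}\Big).$$

Take $\rho=2^jk^2r$ and use $nr^2\ge R(1)$. The expectation in the statement is at most

$$r^2\sum_{j\ge0}4^{j+1}k^4\exp\big(1-c_1R(1)4^{j-1}k^3\big),$$

which is at most $r^2/k$ for $k$ large. ∎

**Proof of Lemma 3.3.** Note that $2a\ge J$. If $q<0$, then $\tau f\ge J$, so the second term is nonpositive. The first term is $-pJ$ when $p\ge0$ and $p(2a-J)$ when $p<0$, so it is nonpositive too.

Now let $q\ge0$, so that $\tau=0$. If $p\ge0$, the sum is $-(p+q)J\le0$. If $-4q<p<0$, then $p=-2qw$ and the sum equals

$$q\,[-w^2(2a-v)+2wJ-J]\le-qJ(1-w)^2\le0 .$$

In the remaining case $w=2$ and $p+4q\le0$. Then

$$p(2a-J)+q(4v-J)\le(p+4q)(2a-J)-qJ\le0 .\qquad∎$$

**Proof of Lemma 3.4.** There are at most $2k$ candidates, so it suffices to treat one of them and show that the exceptional probability tends to zero uniformly.

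Write $E_i$ for expectation given the observations before step $i$. We have $\|g-\tilde g\|_\infty\le\eta$, and $\Psi'$ and $\Psi^2$ are Lipschitz in $t$ with constant $C_k$. By (3.1),

$$\begin{aligned}E_i\xi_i^1(u)&=\int(w_ia-J)\,u^2d\nu+O_k(\eta r^2),\\ E_i\xi_i^2(u)&=\int(w_i^2v+\tau_if-J)\,u^2d\nu+O_k(\eta r^2).\end{aligned} \tag{4.1}$$

Since $\int u^4d\nu\le\eta^2\|u\|^2$, we also have

$$|\xi_i^b(u)/\eta|\le C_k\eta,\qquad E_i\big(\xi_i^b(u)/\eta\big)^2\le C_kr^2 . \tag{4.2}$$

Suppose first that the candidate is feasible, and let $Q_i=\sum_{u,b}\cosh(S_i^b(u)/\eta)$. For $|y|\le1/2$,

$$\cosh(z+y)\le\cosh z+y\sinh z+y^2\cosh z .$$

Using (4.1), (4.2) and $|\sinh|\le\cosh$, we get for $n$ large

$$E_iQ_i\le(1+C_kr^2)Q_{i-1}+\frac1\eta\int\big[p_i(w_ia-J)+q_i(w_i^2v+\tau_if-J)\big]d\nu .$$

The integrand is nonpositive by Lemma 3.3. Since $Q_0=2|U|$, (3.1) gives $EQ_m\le\exp(C_knr^2)$. By Markov's inequality, the candidate is rejected with probability at most

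$$2\exp\Big(C_knr^2-\frac{m\delta}\eta\Big)\le2\exp\Big(-nr^2\Big[\frac1{2k^4\eta}-C_k\Big]\Big). \tag{4.3}$$

This tends to zero, because $nr^2\ge R(1)$ and $\eta\to0$.

Now let the candidate be arbitrary, and put $T^b(u)=\sum_{i\le m}(\xi^b_i(u)-E_i\xi_i^b(u))$. From (4.2) and the inequality $e^y\le1+y+y^2$ for $y\le1$,

$$E\exp(\pm T^b(u)/\eta)\le\exp(C_knr^2).$$

By a union bound, $\max_{u,b}|T^b(u)|\le m\delta$ outside an event whose probability is bounded as in (4.3). If this holds and the candidate is accepted, then $|m^{-1}\sum_iE_i\xi_i^b(u)|\le2\delta$ for all $u$ and $b$. By (4.1), this implies (3.2) for $n$ large. ∎

**Proof of Lemma 3.5.** Bayes risks do not exceed minimax risks, so $\sum_h\pi(h)b_\pi(h)\le R(N\hat J)$ for every $\pi$.

If the lemma were false, the convex hull of the vectors $b_\pi\in\mathbb R^A$ would miss the open convex set $\{z:\max_hz(h)<R(N\hat J)+r^2/k\}$. A separating functional has nonnegative coefficients, so it can be normalized to a probability $\pi^*$. It satisfies $\sum_h\pi^*(h)b_\pi(h)\ge R(N\hat J)+r^2/k$ for all $\pi$. Taking $\pi=\pi^*$ gives a contradiction. ∎

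**Proof of Lemma 3.6.** We first study a single observation, with its calibrated candidate $(\Psi,J)$. Put $u_h=h-\bar g\in U$ and

$$D(h)=\ell(h)-\ell(\bar g)=Zu_h(X)-\langle\bar g-\tilde g,u_h\rangle_J-\tfrac12\|u_h\|_J^2 .$$

Since $2u_hu_{h'}=u_h^2+u_{h'}^2-(h-h')^2$, the bounds (3.2) remain true with $u_hu_{h'}$ in place of $u^2$ and $5\delta$ in place of $3\delta$. This includes $h'=\tilde g$.

Because $\Psi$ is odd and $F_x$ is symmetric, a Taylor expansion gives

$$E[Zu_h(X)]=\int\bar w\,a\,(g-\tilde g)\,u_h\,d\nu+O_k(\eta r^2).$$

We have $|\bar wa|\le2k^2$, so replacing $g$ by $\bar g$ changes the integral by at most $2k^2\cdot rk^{-7}\cdot2k^2r=4\delta$. Similarly,

$$E[Z^2u_h(X)u_{h'}(X)]=\int\big(\overline{w^2}\,v+\bar\tau f\big)u_hu_{h'}\,d\nu+O_k(\eta r^2).$$

The nonrandom terms of $D(h)$ are $O_k(r^2)$. Therefore, with remainders that are uniform for fixed $k$,

$$\begin{aligned}\big|ED(h)+\tfrac12\|u_h\|_J^2\big|&\le9\delta+o(r^2),\\ \big|E[D(h)D(h')]-\langle u_h,u_{h'}\rangle_J\big|&\le5\delta+o(r^2).\end{aligned} \tag{4.4}$$

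Moreover, $|D(h)|\le C_k\eta$ and $E|D(h)|^3\le C_k\eta r^2$.

Let $\mu$ be any fixed probability on $A$, and write $\mu[\cdot]$ for averaging over $h$. Then

$$\log\mu[e^D]=\mu[D]+\tfrac12\mu[D^2]-\tfrac12\mu[D]^2+O(\mu[|D|^3]).$$

Take expectations and apply (4.4). The terms $\mu[\|u_h\|_J^2]$ cancel, and for $n$ large we obtain

$$\Big|E\log\mu[e^D]+\tfrac12\big\|\mu[u_h]\big\|_J^2\Big|\le15\delta . \tag{4.5}$$

Next let $D^\circ(h)=B(\sqrt J\,u_h)-\frac12\|u_h\|_J^2$. This is the log-likelihood ratio of $h$ to $\bar g$, under $\bar g$, in white noise with precision $J$. The variable $y=\mu[e^{D^\circ}]-1$ has mean zero, and

$$Ey^2=\sum_{h,h'}\mu(h)\mu(h')\big(e^{\langle u_h,u_{h'}\rangle_J}-1\big)=\|\mu[u_h]\|_J^2+O_k(r^4).$$

Jensen's inequality gives $Ey^6=O_k(r^6)$ and $E(1+y)^{-2}=O_k(1)$. We also have

$$|\log(1+y)-y+y^2/2|\le|y|^3\max\{1,(1+y)^{-1}\}.$$

By the Cauchy–Schwarz inequality, for $n$ large,

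$$\Big|E\log\mu[e^{D^\circ}]+\tfrac12\big\|\mu[u_h]\big\|_J^2\Big|\le C_kr^3\le\delta . \tag{4.6}$$

We now use all the observations. Let $D_i=\ell_i-\ell_i(\bar g)$, and let $D_i^\circ$ be independent Gaussian counterparts with the same precisions. Put

$$\Gamma_i=-E\log\sum_h\pi(h)\,e^{D_1(h)+\dots+D_i(h)},$$

and define $\Gamma_i^\circ$ in the same way from the $D^\circ_j$.

Replace the $D_j$ by the $D_j^\circ$ one at a time. At each replacement, condition on the other summands and apply (4.5) and (4.6) to the probability $\mu$ obtained by tilting $\pi$ with them. This gives

$$|\Gamma_i-\Gamma_i^\circ|\le16n\delta,\qquad i\le N+m .$$

For $i\ge N$, the next observation has precision $1/k$. Conditioning on the first $i$ observations, (4.5) and (4.6) give

$$\Gamma_{i+1}-\Gamma_i\ge\frac{E\|g_{\pi,i}-\bar g\|^2}{2k}-15\delta,\qquad\Gamma^\circ_{i+1}-\Gamma^\circ_i\le\frac{E_{\bar g}\|g^\circ_{\pi,i}-\bar g\|^2}{2k}+\delta .$$

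Sum over $N\le i<N+m$ and use the convexity of the loss. We obtain

$$E\|g_\pi-\bar g\|^2\le b_\pi(\bar g)+\frac{2k}m(16m\delta+32n\delta)\le b_\pi(\bar g)+160k^2\delta .$$

Since $k^2\delta=r^2/k$, this is the claim. ∎

**Proof of Theorem 2.1.** Choose a strictly increasing sequence $n_k\ge k$ such that (3.1) and Lemmas 3.4 and 3.6 hold for $n\ge n_k$. It depends only on $G$ and $\nu$. Put $k(n)=\max\{k:n_k\le n\}$, which tends to infinity, and let $\hat g_n=\hat g_{n,k(n)}$.

Fix $f$, $s$, $\mathcal F$ and $0<\gamma<1/3$. By (2.2), some $\psi$ satisfies $\int(2\psi'-\psi^2)dF\ge(1-\gamma)I(\mathcal F)$ for all $F\in\mathcal F$. For the score $\Psi(x,t)=\psi(t/s(x))/s(x)$, we then have $2a-v\ge(1-\gamma)\iota$ for every kernel $(F_x)$.

Approximating $(\Psi,(1-2\gamma)\iota)$ by the dense sequence, we find an index $j$ such that $(\Psi_j,J_j)$ is feasible for every kernel and $J_j\ge(1-3\gamma)\iota$. For all large $n$, with $k=k(n)$, both $(\Psi_j,J_j)$ and $(\Psi_j,1/k)$ are feasible candidates, $1/k\le f\le k$, and $k\ge k_0$.

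The estimate lies in the convex hull of $A$, so $\|\hat g_n-\tilde g\|\le k^2r$. We split its risk over three events.

(i) If $\|\tilde g-g\|>k^2r$, the loss is at most $4\|\tilde g-g\|^2$. By Lemma 3.2 this event contributes at most $4r^2/k$.

(ii) If $\|\tilde g-g\|\le k^2r$ but the conclusion of Lemma 3.4 fails, the loss is at most $4k^4r^2$. This event contributes at most $r^2/k$.

(iii) Otherwise both assigned candidates exist and are calibrated, and $R(n\hat J)\le R(nJ_j)$. Lemmas 3.5 and 3.6 bound the conditional expectation of $\|\hat g_n-\bar g\|^2$ by $R(N\hat J)+161r^2/k$. Replacing $\bar g$ by $g$ adds at most $4r^2/k^5+r^2/k^{14}\le r^2/k$.

Since $N\ge(1-3/k)n$, (2.1) now yields

$$\mathcal R_n(\hat g_n)\le\frac{R(n\iota)}{(1-3/k)(1-3\gamma)}+\frac{167\,r^2}k .$$

By (2.1) again, $r^2\le\max(1,\sup\iota)\,R(n\iota)$. Let $n\to\infty$ and then $\gamma\to0$. ∎

**Proof of Theorem 2.2.** Write MI for mutual information. Fix $0<\gamma<1/3$ so small that, with $\sigma=\sqrt\gamma$, we have $\sigma'=\sigma-4\gamma\sup\iota>0$. In this proof $\eta>0$ is a constant, chosen small in terms of $\gamma$. Call a prior *local* if it has finite support of uniform diameter at most $\eta$.

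*One observation.* Let $g$ have a local prior, and put $u=g-Eg$ and $V_\kappa=E\|u\|^2_\kappa$. We use two standard facts. First, mutual information is at most the average divergence from any fixed law. Second, for any function $T$ for which the expectations exist,

$$\mathrm{MI}(\theta;y)\ge ET(\theta,y)-E\big[e^{T(\theta',y)}-1\big], \tag{4.7}$$

where $\theta'$ is a copy of $\theta$ independent of $y$.

In white noise with precision $\kappa$, the first fact gives $\mathrm{MI}\le V_\kappa/2$. For a lower bound, take $T$ in (4.7) to be the log-likelihood ratio of $g$ to $Eg$. If $\eta^2\sup\kappa\le\gamma/2$, then

$$\mathrm{MI}\ge\tfrac12V_\kappa-E\big[e^{\langle u,u'\rangle_\kappa}-1\big]\ge\tfrac12V_\kappa-V_\kappa^2\ge\tfrac12(1-\gamma)V_\kappa . \tag{4.8}$$

Here we used $E\langle u,u'\rangle_\kappa=0$ and $e^z\le1+z+z^2$ for $z\le1$. We require $\eta^2(1+2\sup\iota)\le\gamma/2$.

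In the regression model, given $X=x$, we observe the equivalent of $y=\theta+e$. Here $\theta=u(x)/s(x)$ is centered and is $O(\eta)$. For small $\eta$, H5 bounds the information by $(1+\gamma)I(\mathcal F)E\theta^2/2$. On the other hand, (4.7) with $T=\theta\psi(y)$ bounds it from below by

$$\tfrac12E\theta^2\Big(\int(2\psi'-\psi^2)\,dF^*-O(\eta)\Big).$$

Choose $\psi$ by (2.2), then take $\eta$ small, and integrate against $f\,d\nu$. This gives

$$\tfrac12(1-\gamma)V_\iota\le\mathrm{MI}(g;(X,Y))\le\tfrac12(1+\gamma)V_\iota .$$

Hence, for every local prior, the information in one pair $(X,Y)$ lies between those of white noise with precisions $(1-\gamma)\iota$ and $(1+3\gamma)\iota$.

*The whole sample.* Fix a local prior. Let $M(\kappa)$ and $\mathcal B^\circ(\kappa)$ be its mutual information and its Bayes risk in white noise. Let $\mathcal B$ be its Bayes risk for the regression sample $\mathcal D$. Let $\mathcal W$ be an additional white noise observation with constant precision $n\sigma$.

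Posteriors of local priors are local. By the chain rule we may therefore replace the $n$ pairs by white noise observations one at a time. With $\kappa_0=(1+3\gamma)n\iota$, this gives

$$\mathrm{MI}(g;\mathcal D)\le M(\kappa_0),$$

$$\mathrm{MI}(g;\mathcal D,\mathcal W)\ge M((1-\gamma)n\iota+n\sigma)\ge M(\kappa_0+n\sigma').$$

Split the precision $n\sigma'$ into $n$ equal parts, and apply (4.8) to each part conditionally on what precedes it. Since Bayes risks decrease with the precision,

$$\tfrac12n\sigma\,\mathcal B\ge\mathrm{MI}(g;\mathcal W\mid\mathcal D)\ge M(\kappa_0+n\sigma')-M(\kappa_0)\ge\tfrac12(1-\gamma)\,n\sigma'\,\mathcal B^\circ(\kappa_0+n\sigma'). \tag{4.9}$$

*Localization.* Choose $\rho>0$ with $\omega(4\rho)\le\eta$. Take a finite $\rho$-net $\{g_j\}$ of $G$ in $L^2(\nu)$, and put $G_j=\{h\in G:\|h-g_j\|\le2\rho\}$.

In white noise with precision $\gamma n$, maximum likelihood over the net selects an index $j$ with $g\in G_j$, except with probability $O(e^{-cn})$ uniformly in $g$. Indeed, the log-likelihood ratio of a net point farther than $2\rho$ from $g$ to one within $\rho$ is normal, with mean at most $-3\gamma n\rho^2/2$ and variance $O(n)$.

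Now apply an almost minimax $G$-valued estimate for the selected $G_j$ to an independent observation. Writing $R_j$ for the Gaussian minimax risk over $G_j$, we get

$$R(\kappa_0+n\sigma'+n\gamma)\le\max_jR_j(\kappa_0+n\sigma')+O(e^{-cn}).$$

In a dominated model with compact decision space and continuous loss, the minimax risk is the supremum of the Bayes risks of finitely supported priors (Le Cam (1986), Chapter 2). Here the decision space may be taken to be $G$, and such priors on $G_j$ are local.

Put $\lambda=1+3\gamma+(\sigma+\gamma)/\inf\iota$. By (4.9) and (2.1), the minimax risk in the regression model is at least

$$(1-\gamma)\,\frac{\sigma'}\sigma\Big(\frac{R(n\iota)}\lambda-O(e^{-cn})\Big).$$

Since $R(n\iota)\ge R(\iota)/n$, the exponential term is negligible. Letting $\gamma\to0$ proves the lower bound, and Theorem 2.1 then gives (2.3). ∎

**Proof of Corollary 2.1.** Take $M$ so large that $G$ contains every $g$ with $[g]_\beta\le1$ that is orthogonal to the polynomials of degree at most $l$. Let $R_\infty(t)$ be the Gaussian minimax risk without the bound $M$. Estimating the polynomial component separately gives

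$$R(t)\le R_\infty(t)\le R(t)+O(1/t).$$

Let $c(L)$ be the minimax risk per unit volume for $\{[g]_\beta\le1\}$ on $[0,L]^d$, in white noise of unit precision with respect to Lebesgue measure. Rescaling shows that $R_\infty(L^{2\beta+d})=L^{-2\beta}c(L)$.

For $L\ge L_0$, cover $[0,L]^d$ by $\lceil L/L_0\rceil^d$ subcubes of side $L_0$ and estimate on each one. This gives $\limsup_{L\to\infty}c(L)\le c(L_0)$. Hence $c(L)$ converges to a finite limit $C(\beta,d)$. The limit is positive, as is seen by placing a fixed small smooth bump with an independent fair sign in each unit cube.

Thus $R(t)\sim C(\beta,d)\,t^{-2\beta/(2\beta+d)}$. In particular H2 holds, and (2.3) applies. ∎

**Proof of Theorem 2.3.** Put

$$\vartheta=\frac\varepsilon{2-\varepsilon},\qquad\Lambda=\frac1{1-\vartheta^2}=\frac{(2-\varepsilon)^2}{4(1-\varepsilon)},\qquad\eta_j=\frac1{\log(j+3)} .$$

Let $P_j$ denote averaging over the dyadic intervals of length $2^{-j}$. Let $G$ consist of the functions $g$ with $|\int g|\le\sqrt\Lambda$ and

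$$\|g-P_jg\|\le\eta_j,\qquad\|g-P_jg\|_\infty\le2\sqrt\Lambda\,\eta_j\qquad\text{for all }j\ge0 .$$

This class is closed and convex, and it is uniformly approximated by bounded finite-dimensional sets. So H1 holds.

Projection gives $R(t)\le\eta_j^2+2^j/t$, and we take $j=\lfloor\frac12\log_2t\rfloor$. For a lower bound take $j=\lceil3\log_2t\rceil$, and give $g$ independent fair values $\pm\eta_j$ on the intervals of length $2^{-j}$. The signal-to-noise ratio of each interval tends to zero, so the Bayes risk is $(1-o(1))\eta_j^2$. Hence $R(t)\sim(\log\log t)^{-2}$.

a) The lower bound is Theorem 2.2. For the upper bound take $j=\lfloor\frac12\log_2n\rfloor$. On each interval of length $2^{-j}$ solve $\sum\arctan(Y_i-t)=0$, and truncate the solution at the uniform bound of $G$.

Let $t_0$ be the mean of $g$ on the interval. For $|t-t_0|\le\eta_j$, the expected score is $a(t_0-t)+O(\eta_j^2)$, where $a=\int(1+e^2)^{-1}dF(e)$ is bounded away from zero on $\mathcal F_\varepsilon$. By the inequalities of Chernoff and Hoeffding, with probability $1-o(1/n)$ every interval contains at least $\sqrt n/2$ observations and every solution is within $\eta_j^{3/2}$ of its $t_0$. By orthogonality the risk is at most $\eta_j^2+\eta_j^3+o(1/n)$, as required.

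b) Fix $0<\Lambda'<\Lambda$, and let $j_n=\lceil3\log_2n\rceil$, $b^2=\Lambda'\eta_{j_n}^2$ and $p=1/(2-\varepsilon)$. We define a prior on the pair $(g,(F_x))$. Draw a fair sign $\zeta$. Then, independently on each dyadic interval of length $2^{-j_n}$, set

$$\begin{aligned}&g=\zeta b,&&F_x=(1-\varepsilon)\Phi+\varepsilon\,\mathcal N(0,n^4)&&\text{with probability }p,\\ &g=-\zeta b,&&F_x=\Phi&&\text{with probability }1-p.\end{aligned}$$

Since $2p-1=\vartheta$, the law of large numbers gives $\|g-P_0g\|^2/b^2\to1/\Lambda$ in probability. Also $\|g-P_jg\|\le\|g-P_0g\|$ and $\|g-P_jg\|_\infty\le2b$ for all $j$, and $g=P_jg$ for $j\ge j_n$. Therefore $g\in G$ with probability tending to one.

Let $X_0$ be a further independent uniform point. With probability $1-O(1/n)$, the points $X_0,\dots,X_n$ lie in distinct intervals. Given such points and $\zeta$, the variables $g(X_0),Y_1,\dots,Y_n$ are independent. Since $p(1-\varepsilon)=1-p$, each $Y_i$ has the law

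$$(1-p)\big[\mathcal N(b,1)+\mathcal N(-b,1)\big]+p\varepsilon\,\mathcal N(\zeta b,n^4).$$

This is within $O(n^{-2})$, in total variation, of a law that does not depend on $\zeta$. So, up to total variation $O(1/n)$, the value $g(X_0)$ is uniform on $\{-b,b\}$ and independent of $X_0$ and the sample.

Under this prior, truncating an estimate to $[-b,b]$ cannot increase its loss, and it bounds the loss by $4b^2$. Every truncated estimate therefore has Bayes risk

$$E(\hat g(X_0)-g(X_0))^2\ge(1-o(1))\,b^2 ,$$

and the event $g\notin G$ contributes only $o(b^2)$. Hence $\mathcal R_n\ge(1-o(1))\Lambda'(\log\log n)^{-2}$. Letting $\Lambda'\to\Lambda$ completes the proof. ∎
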